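\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\rr}{\mathrm{r}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\nT}[1]{\|#1\|_{\mathcal{L}^2_T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Twice the thinned tail: input-dependent error bounds\\ for balancing-related model order reduction}
\author{Claude}
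\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error of balancing-related model order reduction is usually bounded by twice the sum of the neglected Hankel singular values. We show that for a simulation on a finite time interval $[0,T]$ a logarithmic multiple of the first neglected value suffices. Take any asymptotically stable linear system with one input, one output and zero initial state, and reduce it to a dimension $n$ with $\sigma_n>\sigma_{n+1}$ by balanced singular perturbation at the expansion point $1/T$. If the input $u$ is a Fourier series of order $K$, the $\mathcal{L}^2$-error is at most $(9+\frac8\pi\log(K+1))\,\sigma_{n+1}\|u\|$. No other property of the system enters. In a refined form of the bound, only a thinned subset of the neglected values is summed. Up to absolute constants, this is the best worst-case bound in terms of $K$ and the neglected values that any linear time-invariant model of dimension $n$ can satisfy. The upper bounds extend to several inputs and outputs and to inputs of bounded variation. They also extend to standard Balanced Truncation and Singular Perturbation Approximation, with one additional system quantity under the logarithm. For Balanced Truncation they cover all square-integrable inputs. The proof identifies the error with the leading coefficient of a subharmonic function whose only singularities are the neglected values.
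\end{abstract}

\section{Introduction}\label{sec:intro}
Our full order model (FOM) is the real system
\begin{align}\label{eq:fom}
\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),\qquad x(0)=x_0\in\R^N,
\end{align}
with $m$ inputs and $p$ outputs, which is simulated for $t\in[0,T]$. It is replaced by a reduced order model (ROM)
\begin{align}\label{eq:rom}
\dot x_\rr(t)=A_\rr x_\rr(t)+B_\rr u(t),\qquad y_\rr(t)=C_\rr x_\rr(t)+D_\rr u(t),\qquad x_\rr(0)=x_{\rr,0}\in\R^n .
\end{align}
We want to bound the reduction error $E=y-y_\rr$ in the norm $\nT{\cdot}$ of $\mathcal L^2(0,T)$, in the following setting.

\begin{assum}\label{assum}
\leavevmode
\begin{enumerate}[i)]
\item The FOM is minimal and asymptotically stable. Its Hankel singular values (HSVs) $\sigma_1\ge\dots\ge\sigma_N>0$ satisfy $\sigma_n>\sigma_{n+1}$, where $1\le n<N$.
\item The ROM is the balanced singular perturbation approximation with an expansion point $s_0\in[0,\infty]$, see \eqref{eq:gspa}. For $s_0=\infty$ this is Balanced Truncation (BT), and for $s_0=0$ it is the usual Singular Perturbation Approximation (SPA).
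\end{enumerate}
\end{assum}

Initial conditions are zero unless stated otherwise. The classical a priori bound \cite{enns,glover,guiver,liu} then reads
\begin{align}\label{eq:apriori}
\nT{E}\le\alpha\nT{u},\qquad \alpha=2(\sigma_{n+1}+\dots+\sigma_N).
\end{align}
It uses neither the horizon nor the shape of the input. Liljegren-Sailer \cite{ls23} proposed to split off a truncated Fourier series $w^K$ of $u$, to evaluate its effect through moments of the error system, and to apply \eqref{eq:apriori} only to $u-w^K$. In his experiments the actual error lies far below \eqref{eq:apriori}. This raises two questions. Is the error for a Fourier series of moderate order small compared with a long tail sum for \emph{every} system? And what is the correct replacement for $\alpha$ for such inputs?

We answer both questions. Let $m=p=1$ and $s_0=1/T$, and let $u$ be a \emph{Fourier series of order $K$}, that is, a linear combination of $\cos(2\pi kt/T)$ and $\sin(2\pi kt/T)$ with $0\le k\le K$. Then
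\begin{align}\label{eq:headline}
\nT{E}\le\Big(9+\frac8\pi\log(K+1)\Big)\,\sigma_{n+1}\,\nT{u}.
\end{align}
The factor does not depend on $N$, on $n$, on the poles or on the other HSVs, and one ROM serves all $K$. The exact order is given by a quantity $\alpha_L$, twice the sum of a \emph{thinned tail}, with $L$ of order $\log K$. We prove that this ROM satisfies \eqref{eq:apriori} with $19\alpha_L$ in place of $\alpha$ for these inputs. Conversely, for every $n$ and every set of neglected values there is a FOM for which no model \eqref{eq:rom} achieves a constant below $\alpha_L/8$ (Theorem~\ref{thm:minimax}). For BT, with any $m$ and $p$, all square-integrable inputs satisfy
\begin{align}\label{eq:headlineBT}
\nT{E}\le\frac8\pi\Big(1+\log\big(1+2\sqrt{T|\tr A|}\,\big)\Big)\,\sigma_{n+1}\,\nT{u},
\end{align}
and for $m=p=1$ the thinned tail again gives the worst case up to constants (Theorem~\ref{thm:bt}).

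On the infinite horizon and over all inputs, \eqref{eq:apriori} cannot be improved in general, since it is attained by whole classes of systems \cite{opmeer,reiter}. Its extension to infinite-dimensional systems assumes summable HSVs \cite{guiveropmeer}. For a finite horizon or a frequency band, bounds have been derived for modified methods. The $\mathcal L^2_T$-bound for time-limited BT in \cite{redmann} contains the full tail of the time-limited singular values, multiplied by system-dependent exponential factors. The $\mathcal H_2$-type bound in \cite{duff} has a term linear in the first neglected value, with a coefficient that depends on the system matrices. Frequency-dependent variants of BT are analyzed in \cite{du}. To our knowledge, neither a bound like \eqref{eq:headline} nor the characterization by the thinned tail has appeared in the literature.

The proof of \eqref{eq:apriori} removes one HSV at a time and adds up the errors. We treat the whole tail at once. Our tool is the $J$-unitary matrix function known from suboptimal Hankel norm approximation \cite{bgr,glover}, whose approximation level we regard as a complex variable $z$. A similar use of a spectral parameter is made in the dressing method of soliton theory and in the inverse spectral theory of Hankel operators \cite{gerard}. In the quotient of the functions of the FOM and of the ROM, all poles at the retained HSVs cancel, and the coefficient of $1/z$ is the reduction error. The Gramians bound this quotient in the mean square, whereas the maximum principle applies to its logarithm. This is the origin of the logarithms above.

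Section~\ref{sec:prelim} describes the reduced models and the thinned tail. The quotient is constructed in Section~\ref{sec:unitary} and estimated in Section~\ref{sec:mean}, and Section~\ref{sec:potential} contains the potential theory. The error bound is proven in Section~\ref{sec:main} and its sharpness in Section~\ref{sec:sharp}. Two examples follow in Section~\ref{sec:examples}. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\log$ for the natural logarithm.

\section{Balancing-related models and the thinned tail}\label{sec:prelim}

\subsection{The reduced models}
We use balanced coordinates \cite{antoulas}, so that $\Sigma=\diag(\sigma_1,\dots,\sigma_N)$ satisfies
\begin{align}\label{eq:lyap}
A\Sigma+\Sigma A^T+BB^T=0,\qquad A^T\Sigma+\Sigma A+C^TC=0 .
\end{align}
All matrices are partitioned after the first $n$ states. Because $\sigma_n>\sigma_{n+1}$, the blocks $A_{11}$ and $A_{22}$ are Hurwitz \cite{pernebo}. The ROM of Assumption~\ref{assum} is \cite{fernando,guiver,liu}
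\begin{align}\label{eq:gspa}
\begin{bmatrix}A_\rr&B_\rr\\ C_\rr&D_\rr\end{bmatrix}
=\begin{bmatrix}A_{11}&B_1\\ C_1&D\end{bmatrix}
+\begin{bmatrix}A_{12}\\ C_2\end{bmatrix}(s_0I-A_{22})^{-1}\begin{bmatrix}A_{21}&B_2\end{bmatrix},
\end{align}
where the last term is absent for $s_0=\infty$. We give separate frequencies to the retained and the neglected states, and set
\[
R(s,s')=\big(\diag(sI_n,s'I_{N-n})-A\big)^{-1},\qquad R(s,\infty)=\diag\big((sI-A_{11})^{-1},0\big).
\]

\begin{lem}\label{lem:resolvent}
The matrix $R(s,s')$ exists and is uniformly bounded for $\re s\ge0$, $\re s'\ge0$.
\end{lem}
\begin{proof}
The first step follows the stability argument of \cite{pernebo}. Let $S=\diag(sI,s'I)$ and $M=S-A$. By \eqref{eq:lyap}, both $M^*\Sigma+\Sigma M$ and $M\Sigma+\Sigma M^*$ are positive semidefinite. If $Mv=0$, the first quadratic form vanishes at $v$, hence $M^*\Sigma v=0$. The second form then vanishes at $\Sigma v$, hence $M\Sigma^2v=0$. A nontrivial kernel of $M$ would thus contain an eigenvector of $\Sigma^2$. As $\sigma_n>\sigma_{n+1}$, this vector is supported in one of the two blocks. It would be an eigenvector of $A$ for $s$ or $s'$, which is impossible.

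If $R$ were unbounded, there would be $S_k$ and unit vectors $v_k\to v$ with $(S_k-A)v_k\to0$. We may assume that $s_k$ and $s_k'$ converge, possibly to $\infty$. Since $S_kv_k$ is bounded, $v$ vanishes on each block whose frequency tends to $\infty$. Depending on the blocks that remain, we obtain a kernel vector of $S-A$, of $sI-A_{11}$ or of $s'I-A_{22}$, a contradiction.
\end{proof}

By Schur complements, $R(s,s')\to R(s,\infty)$ as $|s'|\to\infty$, the matrix $A_\rr$ is Hurwitz, and the transfer functions of the FOM and the ROM are
\[
G(s)=D+CR(s,s)B,\qquad G_\rr(s)=D+CR(s,s_0)B .
\]
Write $R_{\omega,\nu}=R(\iu\omega,\iu\nu)$ for $\omega\in\R$ and $\nu\in\R\cup\{\infty\}$. Let $\varpi$ be the probability measure
\[
d\varpi(\nu)=\frac{s_0\,d\nu}{\pi(s_0^2+\nu^2)}\quad\text{if }0<s_0<\infty,
\]
and the point mass at $\infty$ if $s_0=\infty$. Lemma~\ref{lem:resolvent} and Poisson's formula give
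\begin{align}\label{eq:poisson}
G(\iu\omega)-G_\rr(\iu\omega)=\int\Delta_{\omega,\nu}\,d\varpi(\nu),\qquad \Delta_{\omega,\nu}=C(R_{\omega,\omega}-R_{\omega,\nu})B .
\end{align}

The case $s_0=0$ reduces to $s_0=\infty$. By \cite{liu}, the reciprocal system $(A^{-1},A^{-1}B,-CA^{-1},G(0))$ is balanced with the same $\Sigma$ and has the transfer function $G(1/s)$. Its BT model has the transfer function $G_\rr(1/s)$, where $G_\rr$ belongs to SPA. We therefore assume $s_0>0$ in Sections~\ref{sec:unitary} and~\ref{sec:mean}.

\subsection{The thinned tail}
Let $\cT=\{\sigma_{n+1},\dots,\sigma_N\}$ be the set of neglected values, without multiplicities, and let
\[
g(z,\sigma)=\log\Big|\frac{z+\sigma}{z-\sigma}\Big|
\]
be the Green function of the right half-plane. For $L>0$ we call $\cI\subset\cT$ \emph{$L$-separated} if
\[
\sum_{\sigma'\in\cI\setminus\{\sigma\}}g(\sigma,\sigma')\le L\quad\text{for all }\sigma\in\cI,
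\]
and we define
\[
\alpha_L=\max\Big\{2\sum_{\sigma\in\cI}\sigma\ :\ \cI\subset\cT\text{ is $L$-separated}\Big\}.
\]
Since $g(\sigma,\sigma')\ge2\sigma'/\sigma$ for $\sigma'<\sigma$, every element $\sigma$ of an $L$-separated set $\cI$ satisfies
\begin{align}\label{eq:below}
\sum_{\sigma'\in\cI,\ \sigma'<\sigma}\sigma'\le\frac L2\,\sigma .
\end{align}
Consequently,
\begin{align}\label{eq:alphaL}
2\sigma_{n+1}\le\alpha_L\le\min\{\alpha,\ (2+L)\sigma_{n+1}\}.
\end{align}

\begin{rem}\label{rem:alphaL}
For large $L$, the number $\alpha_L$ is twice the sum of the distinct neglected values. If $\cT\subset[(1-\delta)\sigma_{n+1},\sigma_{n+1}]$ with $0<\delta<1$, then $g\ge\log(1/\delta)$ on $\cT\times\cT$, so that $\alpha_L\le2\sigma_{n+1}(1+L/\log(1/\delta))$. A tight cluster thus counts like a single value. On the other hand, a geometric tail with ratio $e^{-\pi^2/(2L)}$ is $L$-separated, because $\int_0^\infty\log\coth x\,dx=\pi^2/8$. If it is long enough, then $\alpha_L\ge4L\sigma_{n+1}/\pi^2$.
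\end{rem}

\section{A unitary function associated with the error}\label{sec:unitary}
For $z\in\C$ put
\[
H(z)=\begin{bmatrix}\Sigma&zI\\ zI&\Sigma\end{bmatrix},\quad
\cC=\begin{bmatrix}C&0\\0&B^T\end{bmatrix},\quad
J=\begin{bmatrix}I_p&0\\0&-I_m\end{bmatrix},\quad
\cR_{\omega,\nu}=\begin{bmatrix}R_{\omega,\nu}&0\\0&-R_{\omega,\nu}^*\end{bmatrix},
\]
and $\hat\Sigma=H(0)$. The matrix $H(z)$ is a direct sum of $2\times2$ blocks, one for each state, with eigenvalues $\sigma_j\pm z$. We define
\[
\Theta_{\omega,\nu}(z)=I-\cC\,\cR_{\omega,\nu}H(z)^{-1}\cC^TJ,\qquad
\Phi_{\omega,\nu}(z)=\Theta_{\omega,\omega}(z)\,\Theta_{\omega,\nu}(z)^{-1}.
\]
For real $z$ and $\nu=\omega$, the first function is a form of the $J$-unitary matrix mentioned in the introduction. We derive all properties that we need.

\begin{lem}\label{lem:unitary}
Let $\omega\in\R$ and $\nu\in\R\cup\{\infty\}$.
\begin{enumerate}[i)]
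\item $\Theta_{\omega,\nu}(z)^{-1}=\Theta_{\omega,\nu}(-\bar z)^*$. In particular, $\Phi_{\omega,\nu}(z)$ is unitary for imaginary $z$.
\item The function $\Phi_{\omega,\nu}(z)\prod_{\sigma\in\cT}(z^2-\sigma^2)$ is a matrix polynomial of degree $2|\cT|$, whose coefficients are bounded uniformly in $\omega$ and $\nu$.
\item As $z\to\infty$, uniformly in $\omega$ and $\nu$,
\[
\Phi_{\omega,\nu}(z)=I+\frac1z\begin{bmatrix}0&\Delta_{\omega,\nu}\\ \Delta_{\omega,\nu}^*&0\end{bmatrix}+O(|z|^{-2}).
\]
\end{enumerate}
\end{lem}
\begin{proof}
Let $\nu$ be finite first. Put $S=\iu\diag(\omega I,\nu I)$, $\cS=\diag(S,S)$ and $\cM=\cS-\diag(A,-A^T)$, so that $\cR=\cR_{\omega,\nu}=\cM^{-1}$. Let $\cS'$, $\cM'$, $\cR'$ belong to a second pair $(\omega',\nu')$ of real numbers. The matrices $\cS$ and $\cS'$ commute with $H=H(z)$, and \eqref{eq:lyap} gives
\[
\cM'^*H+H\cM=\cC^TJ\cC+(\cS-\cS')H
\]
for every $z$. Therefore
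\begin{align}
&\big(I-\cC\cR H^{-1}\cC^TJ\big)\big(I-\cC H^{-1}\cR'^*\cC^TJ\big)\nonumber\\
&\qquad=I-\cC\cR\big[H^{-1}\cM'^*+\cM H^{-1}-H^{-1}\cC^TJ\cC H^{-1}\big]\cR'^*\cC^TJ\nonumber\\
&\qquad=I-\cC\cR\,(\cS-\cS')H^{-1}\,\cR'^*\cC^TJ .\label{eq:key}
\end{align}
For equal pairs the right-hand side is $I$. Hence the second factor on the left is $\Theta_{\omega',\nu'}(z)^{-1}$, and \eqref{eq:key} is a formula for $\Theta_{\omega,\nu}\Theta_{\omega',\nu'}^{-1}$.

That factor also equals $J\Theta_{\omega',\nu'}(\bar z)^*J$. With $\hat J=\diag(I_N,-I_N)$ we have $J\cC=\cC\hat J$, $\hat J\cR=\cR\hat J$ and $\hat JH(z)\hat J=H(-z)$. It follows that $J\Theta(z)J=\Theta(-z)$, which proves i).

Now apply \eqref{eq:key} to the pairs $(\omega,\omega)$ and $(\omega,\nu)$. Then $\cS-\cS'$ vanishes on the retained states, so $(\cS-\cS')H(z)^{-1}$ has at most simple poles, located at $\pm\sigma$ with $\sigma\in\cT$. This gives the polynomial in ii). By i) and Lemma~\ref{lem:resolvent}, it is uniformly bounded on the circle $|z|=2\sigma_1$, and so are its coefficients. Both i) and ii) pass to the limit $\nu\to\infty$.

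Finally, $H(z)^{-1}=z^{-1}\left[\begin{smallmatrix}0&I\\ I&0\end{smallmatrix}\right]+O(|z|^{-2})$ yields
\[
\Theta_{\omega,\nu}(z)=I+\frac1z\begin{bmatrix}0&CR_{\omega,\nu}B\\ (CR_{\omega,\nu}B)^*&0\end{bmatrix}+O(|z|^{-2})
\]
uniformly, and iii) follows.
\end{proof}

\section{Mean square estimates}\label{sec:mean}
We compare both factors of $\Phi_{\omega,\nu}$ with the function of the FOM at a third frequency $\eta$. With the convention $\Theta_{\infty,\infty}=I$, let
\[
X(z)=\Theta_{\omega,\omega}(z)\Theta_{\eta,\eta}(z)^{-1}-I,\qquad
Y(z)=\Theta_{\omega,\nu}(z)\Theta_{\eta,\eta}(z)^{-1}-I .
\]
For nonreal $z$, Lemma~\ref{lem:unitary}-i) gives
\begin{align}\label{eq:split}
\Phi_{\omega,\nu}(z)=\big(I+X(z)\big)\big(I+Y(-\bar z)\big)^* .
\end{align}
Each reduction method has its own frequency weight,
\begin{align}\label{eq:weight}
W(\omega)=\begin{cases}
(m+p)(s_0+\omega^2/s_0),&0<s_0<\infty,\\
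4|\tr A|,&s_0=\infty,\\
4\omega^2|\tr A^{-1}|,&s_0=0 .
\end{cases}
\end{align}
We also use the impulse response $h(t)=Ce^{tA}B$ and its norm $\|h\|_2^2=\int_0^\infty\|h\|_F^2\,dt=\tr(B^T\Sigma B)$.

\begin{lem}\label{lem:mean}
Let $0<s_0\le\infty$. For nonreal $z$,
\begin{align}\label{eq:mean}
\iiint\|X(z)\|_F^2\,\frac{d\omega}{2\pi W(\omega)}\,d\varpi(\nu)\,d\varpi(\eta)\le\frac{|z|^2}{|\im z|^2},
\end{align}
and the same holds for $Y$. If $s_0=\infty$ and $|z|\ge\sigma_{n+1}$, both estimates also hold with $W=2\|h\|_2^2/\sigma_{n+1}^2$.
\end{lem}
\begin{proof}
The frequency domain form of the two Gramians is
\begin{align}\label{eq:gramian}
\frac1{2\pi}\int\cR_{\omega,\omega}^*\cC^T\cC\,\cR_{\omega,\omega}\,d\omega=\hat\Sigma .
\end{align}

\emph{The case $s_0=\infty$.} Here $\nu=\eta=\infty$. The BT model is balanced with the HSVs $\sigma_1,\dots,\sigma_n$, so the integral in \eqref{eq:gramian} with $\cR_{\omega,\infty}$ in place of $\cR_{\omega,\omega}$ is at most $\hat\Sigma$. By \eqref{eq:lyap}, both $C^TC$ and $BB^T$ have the diagonal entries $2\sigma_j|a_{jj}|$, and $a_{jj}\le0$. Hence $\frac1{2\pi}\int\|X\|_F^2\,d\omega$ and $\frac1{2\pi}\int\|Y\|_F^2\,d\omega$ are at most
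\[
\tr\big((H^{-1})^*\hat\Sigma H^{-1}\cC^T\cC\big)
=4\sum_j|a_{jj}|\,\sigma_j^2\,\frac{\sigma_j^2+|z|^2}{|\sigma_j^2-z^2|^2}
\le\frac{4|z|^2}{|\im z|^2}\sum_j\frac{|a_{jj}|\,\sigma_j^2}{\sigma_j^2+|z|^2}.
\]
We used $|\sigma^2-z^2|^2=(\sigma^2-|z|^2)^2+4\sigma^2|\im z|^2\ge(\sigma^2+|z|^2)^2|\im z|^2/|z|^2$. The last sum is at most $|\tr A|$, and also at most $\|h\|_2^2/(2|z|^2)$. This proves all claims for $s_0=\infty$.

\emph{The case $s_0<\infty$, estimate of $X$.} Now $d\omega/(2\pi W)=d\varpi(\omega)/(2(m+p))$. We regard $X$ as the kernel, in $(\omega,\eta)$, of an integral operator on $\mathcal L^2(\varpi;\C^{m+p})$. Its definition shows that this operator has rank at most $2(m+p)$. The squared Hilbert--Schmidt norm is at most the rank times the squared operator norm. It thus suffices to bound the operator norm by $|z|/|\im z|$.

By \eqref{eq:gramian}, the two maps
\[
(O_\pm v)(\omega)=\frac{s_0\pm\iu\omega}{\sqrt{2s_0}}\;\cC\,\cR_{\omega,\omega}\hat\Sigma^{-1/2}v
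\]
are isometries from $\C^{2N}$ into this space. Formula \eqref{eq:key} gives $X=-\iu(\omega-\eta)\,\cC\cR_{\omega,\omega}H^{-1}\cR_{\eta,\eta}^*\cC^TJ$. Since
\[
2s_0\,\iu(\omega-\eta)=(s_0+\iu\omega)(s_0-\iu\eta)-(s_0-\iu\omega)(s_0+\iu\eta),
\]
the operator equals $(O_-ZO_-^*-O_+ZO_+^*)J$ with $Z=\hat\Sigma H(z)^{-1}$. The matrix $Z$ is normal with eigenvalues $\lambda/(\lambda+z)$, $\lambda=\pm\sigma_j$. The map $\lambda\mapsto\lambda/(\lambda+z)$ sends the real line into a circle of diameter $|z|/|\im z|$ that passes through $0$. Both operators $O_\pm ZO_\pm^*$ are therefore normal with spectrum on this circle. Subtracting its center from each of them shows that their difference has norm at most the diameter.

\emph{The case $s_0<\infty$, estimate of $Y$.} For $R=R_{\omega,\nu}$, the equations \eqref{eq:lyap} give
\[
\cR_{\omega,\nu}^*\cC^T\cC\,\cR_{\omega,\nu}=\diag(\Sigma R+R^*\Sigma,\ R\Sigma+\Sigma R^*).
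\]
For fixed $\eta$ and $z$ we have $Y=Y_0-\cC\cR_{\omega,\nu}Y_1$ with constant matrices $Y_0$ and $Y_1$. So $\|Y\|_F^2$ is a real-affine function of $R_{\omega,\nu}$, and $\|X\|_F^2$ is the same function of $R_{\omega,\omega}$. By Poisson's formula,
\[
\iint R_{\omega,\nu}\,d\varpi(\omega)\,d\varpi(\nu)=R(s_0,s_0)=\int R_{\omega,\omega}\,d\varpi(\omega).
\]
The integrals in \eqref{eq:mean} for $X$ and for $Y$ are thus equal.
\end{proof}

\section{Two estimates for subharmonic functions}\label{sec:potential}
The next lemma turns a bound away from the real axis into a bound for the leading coefficient at infinity. The first part is a case of Carleman's formula, and the second selects points in the manner of Fekete. Only the mean value inequality and the maximum principle \cite{ransford} are needed.

\begin{lem}\label{lem:potential}
Let $V\ge0$ be continuous on $\{\re z\ge0\}\setminus\cT$ and subharmonic in the interior of this set. Assume that $V$ vanishes on the imaginary axis, that $V(z)\to0$ as $z\to\infty$, and that $\beta=\lim_{x\to+\infty}xV(x)$ exists. For some $\ell\ge0$ consider the inequality
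\begin{align}\label{eq:growth}
V(z)\le2\ell+2\log\frac{|z|}{|\im z|}.
\end{align}
\begin{enumerate}[i)]
\item If \eqref{eq:growth} holds for all nonreal $z$ with $|z|\ge\sigma_{n+1}$, then $\beta\le\frac8\pi(1+\ell)\,\sigma_{n+1}$.
\item If \eqref{eq:growth} holds for all nonreal $z$, then $\displaystyle\beta\le2\,\frac{L+\ell+\log4}{L-\log2}\,\alpha_L$ for every $L>\log2$.
\end{enumerate}
\end{lem}
\begin{proof}
i) Fix $\rho>\sigma_{n+1}$. Extend the values of $V$ on the right half of the circle $|z|=\rho$ to the left half, so that they are odd under $z\mapsto-\bar z$. The bounded harmonic function on $|z|>\rho$ with these boundary values vanishes on the imaginary axis and at infinity. It therefore majorizes $V$ for $\re z>0$. The first term of its Fourier expansion gives
\[
\beta\le\frac{2\rho}\pi\int_{-\pi/2}^{\pi/2}V(\rho e^{\iu\theta})\cos\theta\,d\theta
\le\frac{8\rho}\pi\int_0^1(\ell-\log t)\,dt=\frac{8\rho}\pi(1+\ell).
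\]
Now let $\rho\to\sigma_{n+1}$.

ii) Choose $\cI\subset\cT$ to maximize $L|\cI|-\sum g(\sigma,\sigma')$, where the sum runs over the unordered pairs in $\cI$. Removing a point does not increase this quantity, so $\cI$ is $L$-separated. Adding a point does not increase it either, so
\[
U(z)=\sum_{\sigma\in\cI}g(z,\sigma)
\]
is at least $L$ on $\cT$. Put $\varepsilon=e^{-L}<1/2$. We have $e^{-U}=|\mathcal B|$ for the Blaschke product $\mathcal B(z)=\prod_{\sigma\in\cI}(z-\sigma)/(z+\sigma)$. If $\sigma\in\cT$ and $|z-\sigma|\le\varepsilon\sigma$, the Schwarz--Pick lemma gives
\[
|\mathcal B(z)|\le|\mathcal B(\sigma)|+\Big|\frac{z-\sigma}{z+\sigma}\Big|\le2\varepsilon,
\qquad\text{that is,}\qquad U(z)\ge L-\log2 .
\]

Let $\Omega$ be the open right half-plane with these closed discs removed, and let $z$ be a boundary point of $\Omega$ with $\re z>0$. For every $\sigma\in\cT$ we have $|z-\sigma|\ge\varepsilon\sigma$, and hence $|z-\sigma|\ge\varepsilon|z|/(1+\varepsilon)$. The closed disc about $z$ of radius $r=\varepsilon|z|/2$ therefore avoids $\cT$. It also lies in the right half-plane, because $|z-\sigma|=\varepsilon\sigma$ for some $\sigma\in\cT$, and then $r<3\sigma/8<\re z$. On its boundary circle, the mean of $\log|\zeta|$ is $\log|z|$. The mean of $\log|\im\zeta|$ is at least $\log(r/2)$, by Jensen's formula for the polynomial $w\mapsto\frac r{2\iu}(w^2-1)+w\im z$. The mean value inequality and \eqref{eq:growth} give
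\[
V(z)\le2\ell+2\log\frac{2|z|}r=2(L+\ell+\log4).
\]
With $c=2(L+\ell+\log4)/(L-\log2)$ we thus have $V\le cU$ on the boundary of $\Omega$, including infinity. As $U$ is harmonic in $\Omega$, the same holds throughout $\Omega$. Finally, $xU(x)\to2\sum_{\sigma\in\cI}\sigma\le\alpha_L$ as $x\to\infty$.
\end{proof}

\section{Input-dependent error bound}\label{sec:main}
We extend the input by zero and write $\hat u(\omega)=\int_0^Te^{-\iu\omega t}u(t)\,dt$. Initial conditions are treated as in \cite{ls22,ls23}. Let $\breve x_0=[x_0^T,x_{\rr,0}^T]^T$, and let $\breve Q$ be the observability Gramian of the error system, which has the state matrix $\diag(A,A_\rr)$ and the output matrix $[C,-C_\rr]$.

\begin{thm}[Input-dependent error bound]\label{thm:main}
Let Assumption~\ref{assum} hold, and let $W$ be the weight \eqref{eq:weight}. Let $u$ be square-integrable on $[0,T]$, and let $\kappa\ge0$ satisfy
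\begin{align}\label{eq:kappa}
W(\omega)\,\|\hat u(\omega)\|^2\le\kappa^2\,\nT{u}^2\qquad\text{for all }\omega\in\R .
\end{align}
Then, for arbitrary initial conditions,
\[
\nT{E}\le\gamma\,\nT{u}+\sqrt{\breve x_0^T\breve Q\,\breve x_0},
\]
where $\gamma$ is any of the numbers
\begin{align}
\gamma&=\frac8\pi\big(1+\log(1+\kappa)\big)\,\sigma_{n+1},\label{eq:gamma1}\\
\gamma&=2\,\frac{L+\log(4+4\kappa)}{L-\log2}\;\alpha_L,\qquad L>\log2 .\label{eq:gamma2}
\end{align}
For BT, the bound with \eqref{eq:gamma1} also holds if $W=2\|h\|_2^2/\sigma_{n+1}^2$ is used in \eqref{eq:kappa}.
\end{thm}
\begin{proof}
We show that every probability measure $\mu$ on $\R$ with $d\mu\le\kappa^2\,d\omega/(2\pi W)$ satisfies
\begin{align}\label{eq:mu}
\int\|G(\iu\omega)-G_\rr(\iu\omega)\|^2\,d\mu(\omega)\le\gamma^2 .
\end{align}
For $u\ne0$, condition \eqref{eq:kappa} permits the choice $d\mu=\|\hat u\|^2\,d\omega/(2\pi\nT{u}^2)$. By Plancherel's theorem, the error caused by $u$ then has norm at most $\gamma\nT{u}$, even on $[0,\infty)$. The error caused by the initial conditions has norm $(\breve x_0^T\breve Q\breve x_0)^{1/2}$ on $[0,\infty)$. So \eqref{eq:mu} implies the theorem.

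Let $s_0>0$, put $\log^+=\max\{\log,0\}$ and define
\[
V(z)=\Big(\iint\big(\log^+\|\Phi_{\omega,\nu}(z)\|\big)^2\,d\mu(\omega)\,d\varpi(\nu)\Big)^{1/2}.
\]
By Lemma~\ref{lem:unitary}-ii), $V$ is continuous on $\{\re z\ge0\}\setminus\cT$. The logarithm of the norm of a holomorphic matrix function is subharmonic, and Minkowski's inequality carries the mean value inequality over to $V$. By Lemma~\ref{lem:unitary}-i), $V$ vanishes on the imaginary axis. The Hermitian matrix in Lemma~\ref{lem:unitary}-iii) has the extreme eigenvalues $\pm\|\Delta_{\omega,\nu}\|$. Hence $V(z)\to0$ as $z\to\infty$, and with \eqref{eq:poisson} we get
\[
\beta^2=\lim_{x\to\infty}x^2V(x)^2=\iint\|\Delta_{\omega,\nu}\|^2\,d\mu\,d\varpi\ \ge\ \int\|G(\iu\omega)-G_\rr(\iu\omega)\|^2\,d\mu .
\]

It remains to verify \eqref{eq:growth}. For nonreal $z$ and every $\eta$, \eqref{eq:split} gives
\begin{align}\label{eq:logsplit}
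\log^+\|\Phi_{\omega,\nu}(z)\|\le\log\big(1+\|X(z)\|\big)+\log\big(1+\|Y(-\bar z)\|\big).
\end{align}
We take $\mathcal L^2$-norms with respect to the probability measure $d\mu(\omega)\,d\varpi(\nu)\,d\varpi(\eta)$. By Lemma~\ref{lem:mean}, the norms of $\|X(z)\|$ and $\|Y(-\bar z)\|$ are at most $\kappa|z|/|\im z|$. The function $t\mapsto\log^2(1+\sqrt t)$ is increasing and concave, so Jensen's inequality yields
\[
V(z)\le2\log\Big(1+\frac{\kappa|z|}{|\im z|}\Big)\le2\log(1+\kappa)+2\log\frac{|z|}{|\im z|}.
\]
With the alternative weight for BT, this holds for $|z|\ge\sigma_{n+1}$. Lemma~\ref{lem:potential} with $\ell=\log(1+\kappa)$ now gives $\beta\le\gamma$, and \eqref{eq:mu} follows.

For $s_0=0$, the image of $\mu$ under $\omega\mapsto-1/\omega$ has a density of at most $\kappa^2/(8\pi|\tr A^{-1}|)$. Thus \eqref{eq:mu} follows from the case $s_0=\infty$ for the reciprocal system.
\end{proof}

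Admissible values of $\kappa$ can be read off in the time domain. Let $\Var(u)$ be the total variation of the extended input, including its jumps at $0$ and $T$.

\begin{cor}\label{cor}
For $u\neq0$, Theorem~\ref{thm:main} applies with the following values.
\begin{enumerate}[i)]
\item If $s_0=1/T$ and $u$ has bounded variation, $\kappa^2=(m+p)\big(1+T\Var(u)^2/\nT{u}^2\big)$.
\item If $s_0=1/T$, $m=p=1$ and $u$ is a Fourier series of order $K$, $\kappa=12K+11$. In particular, \eqref{eq:headline} holds.
\item For BT and square-integrable $u$, $\kappa=2\sqrt{T|\tr A|}$. In particular, \eqref{eq:headlineBT} holds. In \eqref{eq:gamma1} one may also take $\kappa=\sqrt{2T}\,\|h\|_2/\sigma_{n+1}$.
\item For SPA and $u$ of bounded variation, $\kappa=2\sqrt{|\tr A^{-1}|}\,\Var(u)/\nT{u}$.
\end{enumerate}
\end{cor}
\begin{proof}
Parts i), iii) and iv) follow from $\|\hat u(\omega)\|^2\le T\nT{u}^2$ and $\|\omega\hat u(\omega)\|\le\Var(u)$. For a Fourier series of order $K$, the Cauchy--Schwarz inequality and Parseval's identity give
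\[
\sqrt T\,\Var(u)=\sqrt T\Big(2|u(0)|+\int_0^T|\dot u|\,dt\Big)\le\big(2\sqrt{2K+1}+2\pi K\big)\nT{u}.
\]
The value in i) is then at most $\sqrt2\,(3+(2+2\pi)K)\le12K+11$. Since $\frac8\pi(1+\log12)<9$, we obtain \eqref{eq:headline}.
\end{proof}

\begin{rem}
The factor \eqref{eq:gamma1} with the values in i) or ii) requires no computation with the FOM beyond $\sigma_{n+1}$. It can also be combined with the a posteriori bound of \cite{ls23}. There, $\alpha$ is used only for the response to $u-w^K$ from the zero state. It may therefore be replaced by $\min\{\alpha,\gamma\}$, with $\gamma$ evaluated for $u-w^K$.
\end{rem}

\begin{rem}
Bounded variation is more than is needed. Let $k(\omega)^2=W(\omega)\|\hat u(\omega)\|^2/\nT{u}^2$, so that $d\mu=k^2\,d\omega/(2\pi W)$. Insert $\log(1+t)\le\log(1+k)+\log(1+t/k)$ in \eqref{eq:logsplit} before applying Jensen's inequality. This proves Theorem~\ref{thm:main} without \eqref{eq:kappa}, with $\kappa$ defined by $\log(1+\kappa)=\log2+\|\log(1+k)\|_{\mathcal L^2(\mu)}$. This number is finite whenever $\int\log^2(2+|\omega|)\,\|\hat u\|^2\,d\omega<\infty$.
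\end{rem}

\begin{rem}
Large errors are confined to very small sets of frequencies. Let $t>8/\pi$. Taking for $\mu$ in \eqref{eq:mu} a normalized restriction of $d\omega/(2\pi W)$ shows that, in the latter measure, the set where $\|G(\iu\omega)-G_\rr(\iu\omega)\|\ge t\sigma_{n+1}$ has size at most $(e^{\pi t/8-1}-1)^{-2}$.
\end{rem}

\section{Sharpness of the bound}\label{sec:sharp}
In this section $m=p=1$ and all initial conditions are zero. A rescaling of time preserves the HSVs, the ratio $\nT{E}/\nT{u}$ and the number $T\tr A$. In the proofs we therefore take $T=1$.

\subsection{A family of test systems}
Given distinct positive numbers $\sigma_j$ and a real vector $b$, consider the system
\begin{align}\label{eq:cauchy}
A=-\Big[\frac{b_ib_j}{\sigma_i+\sigma_j}\Big]_{i,j},\qquad B=C^T=b,\qquad D=0,
\end{align}
a case of the canonical form in \cite{ober}. If no $b_j$ vanishes, then $A$ is negative definite and \eqref{eq:lyap} holds, so the $\sigma_j$ are the HSVs. The output on $[0,1]$ depends continuously on all parameters. This remains true where some $b_j$ vanish, in which case the corresponding states drop out.

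\begin{lem}\label{lem:test}
Let $\cT$ be a nonempty finite set of positive numbers, $L\ge2$ and $K\ge e^{3L}$. There is a system \eqref{eq:cauchy} with the HSVs $\cT$ and with $|\tr A|<e^{3L}$ whose responses $\varphi$ and $\psi$ to the inputs $1$ and $\cos(2\pi Kt)$ satisfy
\[
\int_0^1\varphi\,dt>\frac{\alpha_L}3,\qquad \int_0^1\varphi\,dt-\sqrt2\,\max_{[0,1]}|\psi|>\frac{\alpha_L}4 .
\]
\end{lem}
\begin{proof}
Take a set that attains $\alpha_L$, and let $\cI$ consist of its $k=\lfloor L\rfloor$ largest elements, or of all of them if there are fewer. By \eqref{eq:below}, the discarded elements sum to at most $L/(2k)\le3/4$ times the sum over $\cI$. Thus $\tilde\alpha=2\sum_{\sigma\in\cI}\sigma\ge\frac47\alpha_L$.

Put $a=e^{3L}/(k+1)$. We first use only the states in $\cI$, with $b_j^2=2a\sigma_j$. Then $|\tr A|\le ka<e^{3L}$. With all indices referring to $\cI$, we have the partial fraction expansion
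\[
\prod_j\frac{z-\sigma_j}{z+\sigma_j}=1-\sum_j\frac{\xi_j}{z+\sigma_j},\qquad
\xi_j=2\sigma_j\prod_{i\ne j}\frac{\sigma_j+\sigma_i}{\sigma_j-\sigma_i}.
\]
Separation gives $|\xi_j|\le2\sigma_je^L$. Let $v_j=\xi_j/b_j$. Evaluation at $z=\sigma_i$ shows that $Av=-b$, and expansion at infinity shows that $b^Tv=\tilde\alpha$. Moreover $\|v\|^2\le e^{2L}\tilde\alpha/a\le3e^{-2}\tilde\alpha$. The step response is $\varphi(t)=\tilde\alpha+v^TAe^{tA}v$, and so
\[
\int_0^1\varphi\,dt=\tilde\alpha+v^T(e^A-I)v\ge(1-3e^{-2})\,\tilde\alpha>0.593\,\tilde\alpha .
\]
The impulse response $b^Te^{tA}b$ is positive and decreasing, with the initial value $a\tilde\alpha$. The second mean value theorem gives $|\psi|\le a\tilde\alpha/(\pi K)\le\tilde\alpha/(3\pi)$, hence $\sqrt2\,|\psi|<0.151\,\tilde\alpha$. Both claimed inequalities follow from $\tilde\alpha\ge\frac47\alpha_L$. All inequalities are strict, so they persist when the states in $\cT\setminus\cI$ are added with small $b_j\ne0$.
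\end{proof}

\subsection{Optimality among all reduced models}

\begin{thm}[Optimal bound for Fourier series]\label{thm:minimax}
Let $m=p=1$ and $T>0$. Let $n,K\ge1$ be integers, let $\cT$ be a nonempty finite set of positive numbers, and put $L=\max\{2,\frac13\log K\}$. Consider the FOMs that satisfy Assumption~\ref{assum}-i) and whose set of neglected HSVs is $\cT$.
\begin{enumerate}[i)]
\item For each such FOM, the ROM \eqref{eq:gspa} with $s_0=1/T$ satisfies
\[
\nT{E}\le19\,\alpha_L\,\nT{u}
\]
for every Fourier series $u$ of order $K$.
\item There is such a FOM for which every model \eqref{eq:rom} of dimension at most $n$, stable or not, has
\[
\nT{E}\ge\tfrac18\,\alpha_L\,\nT{u}
\]
for at least one of the inputs $u=1$ and $u=\cos(2\pi Kt/T)$.
\end{enumerate}
\end{thm}

By Remark~\ref{rem:alphaL}, it follows that no reduction method producing models \eqref{eq:rom} can avoid the factor $\log K$ in \eqref{eq:headline}.

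\begin{proof}
i) Use \eqref{eq:gamma2} and Corollary~\ref{cor}-ii). We have $\log(4+4\kappa)=\log(48(K+1))\le3L+4$, and $2(4L+4)/(L-\log2)\le19$ for $L\ge2$.

ii) We start from a test system that no constant gain approximates well. We then add $n$ strong and fast modes, on which a reduced model has to spend all of its states. Write $u_K(t)=\cos(2\pi Kt)$, so that $\nT{u_K}=1/\sqrt2$.

\emph{Step 1: the test system.} There is a system \eqref{eq:cauchy} with the HSVs $\cT$ whose responses $\varphi$ and $\psi$ to $1$ and $u_K$ satisfy
\begin{align}\label{eq:nogain}
\max\big\{\nT{\varphi-d},\ \sqrt2\,\nT{\psi-d\,u_K}\big\}>\frac{\alpha_L}8\qquad\text{for all }d\in\R .
\end{align}
For $K\ge e^6$, take the system of Lemma~\ref{lem:test}. The two terms in \eqref{eq:nogain} are at least $\int_0^1\varphi\,dt-d$ and $|d|-\sqrt2\max|\psi|$, so their sum exceeds $\alpha_L/4$. For $K<e^6$ we have $L=2$, and $\alpha_L\le4\sigma$ with $\sigma=\max\cT$ by \eqref{eq:alphaL}. Take $b_j^2=6\sigma$ for the state that belongs to $\sigma$, and small nonzero $b_j$ otherwise. Then $\varphi$ is arbitrarily close to $2\sigma(1-e^{-3t})$. The distance of this function from the constants is $2\sigma\big((1-e^{-6})/6-(1-e^{-3})^2/9\big)^{1/2}>\sigma/2$.

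\emph{Step 2: the FOM.} For large $M$, add to the test system the transfer function $M\sum_{j=1}^ns/(s+jM)$. Its step response is $Mf(Mt)$, where $f(t)=\sum_{j=1}^ne^{-jt}$. Its Hankel operator $\Gamma_M$ on $\mathcal L^2(0,\infty)$ is self-adjoint of rank $n$, and a dilation of time transforms it into $M\Gamma_1$. The orthogonal projection $\Pi_M$ onto its range, the span of the functions $e^{-jMt}$, tends to zero strongly.

Let $\Gamma$ be the Hankel operator of the test system. It is self-adjoint of finite rank, so $\|\Pi_M\Gamma\|\to0$. Thus $\Gamma_M+\Gamma$ differs in norm by $o(1)$ from the orthogonal sum of $\Gamma_M$ and $(I-\Pi_M)\Gamma(I-\Pi_M)$, and the latter operator tends to $\Gamma$. The first $n$ HSVs of the sum therefore tend to infinity, and the remaining $|\cT|$ values tend to those of the test system.

We can make these values exactly equal to $\cT$. Let $\boldsymbol\sigma^*$ be the decreasing vector of the elements of $\cT$. Keep $b$ fixed and let the parameters $\boldsymbol\sigma$ of the test system vary in a small closed cube about $\boldsymbol\sigma^*$. The operators $\Gamma$ then form a compact family, so the convergence above is uniform. That is, the continuous map $F_M$ from $\boldsymbol\sigma$ to the neglected HSVs of the sum tends uniformly to the identity. For large $M$, Brouwer's theorem gives a fixed point $\boldsymbol\sigma_M$ of $\boldsymbol\sigma\mapsto\boldsymbol\sigma-F_M(\boldsymbol\sigma)+\boldsymbol\sigma^*$. Then $F_M(\boldsymbol\sigma_M)=\boldsymbol\sigma^*$ and $\boldsymbol\sigma_M\to\boldsymbol\sigma^*$. We obtain admissible FOMs with step responses $Mf(Mt)+\varphi_M(t)$, where $\varphi_M\to\varphi$ uniformly on $[0,1]$.

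\emph{Step 3: no model is accurate.} Suppose that ii) fails for a sequence $M\to\infty$. Let $r_M$ be the step responses of models that violate the inequality for both inputs. We pass to subsequences as needed. The errors
\[
E_M(t)=Mf(Mt)+\varphi_M(t)-r_M(t)
\]
are bounded in $\mathcal L^2(0,1)$. The functions $f_M(t)=r_M(t/M)/M$ therefore satisfy
\[
\nT{f_M-f}\le M^{-1/2}\nT{\varphi_M-E_M}\to0 .
\]
Since the models have dimension at most $n$, there are polynomials $q_M$ of degree at most $n$, with coefficient vectors of norm one, such that $q_M(\frac d{dt})\dot f_M=0$. Let $q_M\to q\neq0$. Then $q(\frac d{dt})\dot f=0$ on $(0,1)$ in the sense of distributions, so $q$ has the $n$ roots $-1,\dots,-n$. For large $M$, the polynomial $q_M$ thus has $n$ simple roots $-\lambda_{j,M}\to-j$, and
\[
f_M(t)=c_{0,M}+\sum_{j=1}^nc_{j,M}\,e^{-\lambda_{j,M}t}\qquad\text{for all }t\ge0 .
\]
The coefficients are bounded, because the Gram matrix of these $n+1$ functions on $(0,1)$ has an invertible limit. With $d_M=Mc_{0,M}$ we get
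\[
E_M(t)=\varphi_M(t)-d_M+O\big(Me^{-Mt/2}\big).
\]
The bound on $E_M$ over $[\frac12,1]$ shows that $d_M$ is bounded, so let $d_M\to d$. Then $E_M\to\varphi-d$ pointwise on $(0,1]$, and hence weakly in $\mathcal L^2(0,1)$. The error for the input $u_K$ is $E_M+\dot u_K*E_M$, which converges weakly to $\psi-d\,u_K$. By weak lower semicontinuity of the norm, both terms in \eqref{eq:nogain} are at most $\alpha_L/8$. This is a contradiction.
\end{proof}

\subsection{The worst case of Balanced Truncation}
For BT all HSVs can be prescribed, and the role of $K$ is taken by $T|\tr A|$.

\begin{thm}\label{thm:bt}
Let $\sigma_1>\dots>\sigma_N>0$, $1\le n<N$, $T>0$ and $L\ge2$. The error of BT satisfies
\[
\tfrac13\,\alpha_L\le\sup\frac{\nT{E}}{\nT{u}}\le11\,\alpha_L ,
\]
where the supremum runs over all square-integrable $u\neq0$ and all asymptotically stable FOMs with $m=p=1$, these HSVs and $T|\tr A|\le e^{3L}$.
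\end{thm}
\begin{proof}
For the upper bound use \eqref{eq:gamma2} with $\kappa=2e^{3L/2}$. Then $\log(4+4\kappa)\le1.5L+2.11$, and $2(2.5L+2.11)/(L-\log2)\le11$ for $L\ge2$. For the lower bound, extend the system of Lemma~\ref{lem:test} within the family \eqref{eq:cauchy} by the values $\sigma_1,\dots,\sigma_n$, with $b_1=\dots=b_n=\varepsilon$. The trace condition holds for small $\varepsilon$. For $u=1$ and $\varepsilon\to0$, we have $y\to\varphi$ and $y_\rr\to0$ uniformly on $[0,1]$, and $\nT{\varphi}>\alpha_L/3$.
\end{proof}

\section{Two academic examples}\label{sec:examples}
The numbers in this section are evaluations of the formulas above, not results of simulations. We take $m=p=1$ and, as in \cite{ls23}, $T=2\pi$.

\subsection{Slow decay (a long tail)}
Let $\sigma_j=1/j$, a rate that occurs for delay systems \cite{glp}, and let $N=10^4$ and $n=100$. Then $\alpha>9.1$, and $\alpha$ grows without bound as $N$ increases. For $s_0=1/T$ and $K=10$, the constant in \eqref{eq:headline} is below $0.15$, for every system with these HSVs and for every $N$. If in addition $\|h\|_2\le2$, as for \eqref{eq:cauchy} with $b_j^2=2\sigma_j$, then Corollary~\ref{cor}-iii) gives a constant below $0.2$ for BT and all inputs.

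\subsection{A perturbed all-pass system (finite versus infinite horizon)}
For small $\varepsilon>0$ let
\[
G(s)=\prod_{j=1}^{2n}\frac{s-j}{s+j}+\varepsilon\sum_{j=1}^{2n}\frac1{s+j}.
\]
For $\varepsilon=0$, the Hankel operator has rank $2n$ and the nonzero eigenvalues $\pm1$. Its trace is $(G(0)-G(\infty))/2=0$, so each sign occurs $n$ times. The perturbation is positive definite on the range of this operator. It raises the positive eigenvalues above $1$ and moves the negative ones into $(-1,0)$. BT to dimension $n$ thus neglects eigenvalues of one sign only. In this situation its $\mathcal H_\infty$-error equals $\alpha$ \cite[Theorem~3.1]{reiter}, and $\alpha\to2n$ as $\varepsilon\to0$.

On $[0,T]$, however, \eqref{eq:headlineBT} applies with $\sigma_{n+1}<1$ and $|\tr A|=n(2n+1)$. For $n=500$, the error gain on the infinite horizon is close to $1000$, while on $[0,2\pi]$ it is below $24$. The dependence of \eqref{eq:headlineBT} on the horizon is therefore essential, even for a FOM with real, well-damped poles.

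\section*{Conclusion}
On a finite time interval, the sum of all neglected HSVs in the classical bound can be replaced by a logarithmic multiple of the first one. With the expansion point $1/T$, the logarithm involves only the input and the numbers of inputs and outputs. For single-input single-output systems and Fourier series of order $K$, the thinned tail is the optimal worst-case bound in terms of the neglected values, up to absolute constants, and one classical ROM attains it for all $K$ at once.

We have not optimized the constants, and for rapidly decaying HSVs the classical $\alpha$ can remain the smaller number. The lower bounds concern the worst system with given neglected values, not each individual system. All results assume exact Gramians. It would be useful to find the best constant in front of the logarithm, and to know whether the cancellation in Lemma~\ref{lem:unitary} has a stable counterpart for low-rank approximations of the Gramians.

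\end{document}
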